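# A Power-Law Lower Bound for the Multi-Parameter NALI Iteration for M-matrix Algebraic Riccati Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NALI iteration of Guan and Lu [J. Math. Study, 50 (2017), 54–64] solves an M-matrix algebraic Riccati equation through linear equations whose coefficient matrices do not depend on the iterate. We study how much it can be accelerated by arbitrary cycles of parameters with positive real part. We consider symmetric nonsingular M-matrices whose diagonal blocks have spectra in $[1,\kappa]$ and whose coupling has relative size at most a fixed $\delta\in(0,1)$. For every cycle, the worst-case asymptotic number of steps per digit is at least of order $\kappa^{\omega}$, where $\omega\in(0,1/2)$ solves
$$\delta^\omega+(1-\delta)^\omega\cos\pi\omega=1.$$
This holds already for irreducible M-matrices of order at most three and the zero initial matrix. On a commutative subclass, $\kappa^\omega$ is the exact order for the local convergence rate. With one pair of parameters the order is $\kappa$, which the choice of Guan and Lu attains. In contrast, the original ALI iteration locally needs only $O(\ln\kappa)$ steps per digit.

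**AMS subject classifications:** 15A24, 65F45, 30D15

**Key words:** M-matrix algebraic Riccati equation, NALI iteration, ADI parameters, lower bound.

## 1 Introduction

We consider the algebraic Riccati equation
$$\mathcal R(X):=XCX-XD-AX+B=0, \tag{1.1}$$
with $A\in\mathbb R^{m\times m}$, $B\in\mathbb R^{m\times n}$, $C\in\mathbb R^{n\times m}$ and $D\in\mathbb R^{n\times n}$. It is an M-matrix algebraic Riccati equation (MARE) when
$$K=\begin{pmatrix}D&-C\\-B&A\end{pmatrix} \tag{1.2}$$
is an M-matrix. Such equations occur in transport theory and in Markov-modulated fluid models, where one wants the minimal nonnegative solution [8, 9].

Inequalities between matrices are entrywise, and $\rho(\cdot)$ is the spectral radius. A Z-matrix is a real square matrix with nonpositive off-diagonal entries. It is a nonsingular M-matrix if it equals $sI-P$ with $P\ge0$ and $s>\rho(P)$. We use two known results.

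**Lemma 1.1** ([4, Chapter 6]). *For a Z-matrix $M$, each of the following is equivalent to $M$ being a nonsingular M-matrix: (1) $M^{-1}\ge0$; (2) $Mv>0$ for some $v>0$; (3) every eigenvalue of $M$ has positive real part.*

**Lemma 1.2** ([8]). *If $K$ is a nonsingular M-matrix, then (1.1) has a minimal nonnegative solution $S$, and $A-SC$ and $D-CS$ are nonsingular M-matrices.*

In this situation
$$\begin{pmatrix}I&0\\-S&I\end{pmatrix}\begin{pmatrix}D&-C\\B&-A\end{pmatrix}\begin{pmatrix}I&0\\S&I\end{pmatrix}=\begin{pmatrix}D-CS&-C\\0&-(A-SC)\end{pmatrix}. \tag{1.3}$$
Thus $S$ is determined by the invariant subspace of $\operatorname{diag}(I,-I)K$ for the eigenvalues in the right half-plane. In particular, $S$ depends continuously on $K$.

Bai, Guo and Xu [1] introduced the alternately linearized implicit (ALI) iteration. Guan and Lu [7] removed the iterate from its coefficient matrices. We write both methods in residual form and let the parameters vary with the step. The standard initial matrix is $X_0=0$.

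> **The ALI method**
> $$\begin{cases}X_{k+1/2}=X_k+\mathcal R(X_k)(\alpha_kI+D-CX_k)^{-1},\\ X_{k+1}=X_{k+1/2}+(\beta_kI+A-X_{k+1/2}C)^{-1}\mathcal R(X_{k+1/2}).\end{cases} \tag{1.4}$$

> **The NALI method**
> $$\begin{cases}X_{k+1/2}=X_k+\mathcal R(X_k)(\alpha_kI+D)^{-1},\\ X_{k+1}=X_{k+1/2}+(\beta_kI+A)^{-1}\mathcal R(X_{k+1/2}).\end{cases} \tag{1.5}$$

**Theorem 1.1** ([7]). *Let $K$ be a nonsingular or an irreducible singular M-matrix. If $\alpha_k=\alpha\ge\max a_{ii}$, $\beta_k=\beta\ge\max d_{jj}$ and $X_0=0$, then the NALI iterates increase to $S$.*

Such large parameters are slow for stiff problems. When $C=0$, both methods are the ADI iteration of Peaceman and Rachford [16]. For symmetric $A$ and $D$ with spectra in $[1,\kappa]$, ADI needs $O(\sqrt\kappa)$ steps per digit with one good parameter, and $O(\ln\kappa)$ with a cycle of parameters [17]. Variable parameters are also central to the Riccati solvers in [3, 10, 13, 18]. It is therefore natural to hope that NALI could reach these rates, with a few factorizations computed in advance, if monotonicity were given up.

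Related linearized schemes are studied in [6, 14], and ADI steps with an extra explicit term are used for generalized Lyapunov equations in [2, 5]. We know of no earlier lower bound for (1.5) with free parameters, apart from those inherited from the case $C=0$.

In this paper we show that the hope fails for every fixed positive strength of the coupling. For $\kappa>1$ and $0<\delta<1$, let $\mathcal K(\kappa,\delta)$ be the set of symmetric nonsingular M-matrices (1.2), of any size, such that the eigenvalues of $A$ and $D$ lie in $[1,\kappa]$ and
$$\|A^{-1/2}SCA^{-1/2}\|_2\le\delta,\qquad \|D^{-1/2}CSD^{-1/2}\|_2\le\delta. \tag{1.6}$$
These equations are far from critical. The fixed-point iteration $AX_{k+1}+X_{k+1}D=B+X_kCX_k$ has convergence factor at most $\delta$ on them (see the proof of Proposition 3.2). The *commutative subclass* $\mathcal K_c(\kappa,\delta)$ consists of the members for which $SC$ and $CS$ are symmetric positive semidefinite and commute with $A$ and $D$, respectively.

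A *cycle* $\Gamma$ of length $N$ is a list of pairs $(\alpha_j,\beta_j)$, $0\le j<N$, of complex numbers with positive real part, used periodically. Let $\rho(K,\Gamma)$ be the spectral radius of the derivative at $S$ of the map $X_0\mapsto X_N$ defined by (1.5). When it is less than one, it is the local convergence factor per cycle [15, §10.1]. The asymptotic number of steps needed to divide the error by $e$ is then
$$\mathrm{IT}(K,\Gamma)=\frac{N}{\ln(1/\rho(K,\Gamma))}.$$
We set $\mathrm{IT}=\infty$ if $\rho(K,\Gamma)\ge1$.

Finally, let $\omega=\omega(\delta)\in(0,1/2)$ be the root of
$$\delta^\omega+(1-\delta)^\omega\cos\pi\omega=1. \tag{1.7}$$
It exists and is unique, since the left side decreases from $2$ to $\sqrt\delta$ on $[0,1/2]$. We prove that the worst-case value of IT is at least of order $\kappa^\omega$ for every cycle, and that this order is attained on $\mathcal K_c(\kappa,\delta)$. The lower bound adapts the integration against a power weight that is used to prove the $\cos\pi\rho$ theorem for entire functions [12].

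Section 2 contains the lower bounds. Section 3 gives the matching upper bounds and the comparison with ALI. Section 4 concludes the paper.

## 2 Lower bounds for the NALI method

Throughout, $t=1-\delta$. Constants depend only on $\delta$, except in the proof of Lemma 2.4. Define
$$\mu_\Gamma(a,d,\sigma)=\prod_{j=0}^{N-1}\frac{\alpha_j-a+\sigma}{\alpha_j+d}\cdot\frac{\beta_j-d+\sigma}{\beta_j+a}. \tag{2.1}$$

**Lemma 2.1.** *Let $K\in\mathcal K_c(\kappa,\delta)$. The eigenvalues of the derivative of $X_0\mapsto X_N$ at $S$ are the numbers $\mu_\Gamma(a,d,\sigma'+\sigma'')$, where $(a,\sigma')$ runs over the joint eigenvalues of $(A,SC)$ and $(d,\sigma'')$ over those of $(D,CS)$. Moreover, $0\le\sigma'+\sigma''\le\delta(a+d)$.*

*Proof.* Put $\mathcal L(E)=(A-SC)E+E(D-CS)$. The derivatives of the two half-steps at $S$ are
$$E\mapsto E-\mathcal L(E)(\alpha_jI+D)^{-1},\qquad E\mapsto E-(\beta_jI+A)^{-1}\mathcal L(E). \tag{2.2}$$
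Let $u$ and $v$ run over orthonormal bases of joint eigenvectors of the two pairs. The matrices $uv^T$ form a basis, and the maps (2.2) multiply $uv^T$ by the two fractions in (2.1), with $\sigma=\sigma'+\sigma''$. The last assertion follows from (1.6). □

We shall use the classical integral
$$\int_0^\infty\ln|1+xe^{i\vartheta}|\,x^{-\omega-1}dx=\frac{\pi\cos\omega\vartheta}{\omega\sin\pi\omega},\qquad|\vartheta|\le\pi. \tag{2.3}$$
Set $r_0=\delta t/8$ and
$$\psi(x,\zeta)=\ln\left|\frac{(\zeta-tx)(\zeta+\delta x)}{\zeta(\zeta+x)}\right|,\qquad \Psi(\zeta)=\int_1^\infty\psi(x,\zeta)\,x^{-\omega-1}dx.$$

**Lemma 2.2.** *There is $c_0>0$ such that $\Psi(\zeta)\ge c_0/|\zeta|$ whenever $\operatorname{Re}\zeta\ge0$ and $|\zeta|\ge r_0$.*

*Proof.* Write $\zeta=re^{i\vartheta}$ with $|\vartheta|\le\pi/2$. By (2.3) and (1.7),
$$\begin{aligned}\int_0^\infty\psi(x,\zeta)x^{-\omega-1}dx&=\frac{\pi r^{-\omega}}{\omega\sin\pi\omega}\Big(t^\omega\cos\omega(\pi-|\vartheta|)-(1-\delta^\omega)\cos\omega\vartheta\Big)\\&=\frac{\pi t^\omega}{\omega}\,r^{-\omega}\sin\omega|\vartheta|\ \ge 0.\end{aligned} \tag{2.4}$$

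Put $u=x/r$ and $q=\cos\vartheta\ge0$. Then $\psi(x,\zeta)$ has the sign of
$$\begin{aligned}&(1-2tqu+t^2u^2)(1+2\delta qu+\delta^2u^2)-(1+2qu+u^2)\\&\qquad=tu\big(-4q-2\delta(1+2q^2)u+2\delta q(t-\delta)u^2+t\delta^2u^3\big).\end{aligned}$$
The coefficients of the cubic change sign exactly once. By Descartes' rule, $\psi(x,\zeta)$ is negative for $0<x<x_0$ and positive for $x>x_0$, for some $x_0>0$. If $x_0\le1$, then $\Psi(\zeta)>0$ at once. If $x_0>1$, then $\Psi(\zeta)$ is (2.4) minus a negative number. Hence $\Psi(\zeta)>0$ in both cases.

For $r\ge2$ and $0\le x\le1$ we have $\psi(x,\zeta)=-2tx\cos\vartheta/r+O(x^2/r^2)$. Thus, uniformly in $\vartheta$,
$$r\Psi(\zeta)=\frac{\pi t^\omega}{\omega}\,r^{1-\omega}\sin\omega|\vartheta|+\frac{2t\cos\vartheta}{1-\omega}+O(1/r).$$
Since $\sin\omega|\vartheta|$ and $\cos\vartheta$ do not vanish together, $r\Psi(\zeta)$ is bounded below by a positive constant for large $r$. The singularities of the integrand are only logarithmic, so $\Psi$ is continuous. Compactness covers the remaining values of $\zeta$. □

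The next lemma concerns the eigenvalues that couple a fast mode to a slow one. Put
$$M(\Gamma)=\max_{1\le a\le\kappa}\max\big\{|\mu_\Gamma(a,1,\delta a)|,\ |\mu_\Gamma(1,a,\delta a)|\big\}.$$
Here we allow parameters in the compact set $\overline\Pi=\{\operatorname{Re}z\ge0\}\cup\{\infty\}$. A fraction in (2.1) with an infinite parameter is read as $1$.

**Lemma 2.3.** *There are $c>0$ and $\kappa_0>12/(\delta t)$ such that, for $\kappa\ge\kappa_0$ and all $\Gamma\in\overline\Pi^{2N}$,*

*(a) $M(\Gamma)>\exp(-cN\kappa^{-\omega})$;*

*(b) $M(\Gamma)>1-12/(\delta t\kappa)$ if $N=1$.*

*Proof.* Let $a_0=\max\{2/r_0,\,3/(\omega c_0)\}$ and $\kappa_0=2a_0$. For $a\ge a_0$ and $\operatorname{Re}\gamma\ge0$,
$$|\gamma+\delta a-1|\ge|\gamma+\delta a/2|\ge\tfrac\delta2|\gamma+a|. \tag{2.5}$$

We begin with (a). By (2.1),
$$\ln|\mu_\Gamma(a,1,\delta a)\,\mu_\Gamma(1,a,\delta a)|=\sum_\gamma\varphi(a,\gamma),\qquad \varphi(a,\gamma)=\ln\left|\frac{(\gamma-ta)(\gamma+\delta a-1)}{(\gamma+1)(\gamma+a)}\right|, \tag{2.6}$$
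where $\gamma$ runs over the $2N$ parameters and $\varphi(a,\infty)=0$. On $[a_0,\kappa]$ consider the weight
$$w(a)=a^{-\omega-1}+\frac2\omega\,\kappa^{-\omega-1}\mathbf 1_{[\kappa/2,\kappa]}(a),$$
whose total mass is $a_0^{-\omega}/\omega$. We claim that for all $\gamma\in\overline\Pi$,
$$\int_{a_0}^\kappa\varphi(a,\gamma)w(a)\,da\ge-\frac{c_1}{\omega}\,\kappa^{-\omega},\qquad c_1=\frac1\omega+\ln\frac{48e}{\delta t}. \tag{2.7}$$

This is trivial for $\gamma=\infty$. Let $g=|\gamma|<\infty$. By (2.5),
$$\varphi(a,\gamma)\ge\ln\frac{\delta\,|g-ta|}{2(g+1)}. \tag{2.8}$$
If $g\le r_0a_0$, then $|g-ta|\ge ta/2$ and $g+1\le2r_0a_0\le\delta ta/4$. Hence $\varphi\ge0$, and (2.7) holds.

Now let $g>r_0a_0\ge2$. Since $g\le|\gamma+\delta a|\le|\gamma+a|$, we have
$$\varphi(a,\gamma)\ge\psi(a,\gamma)-3/g,\qquad\psi(a,\gamma)\le\ln(1+a/g).$$
Lemma 2.2 and the choice of $a_0$ give
$$\int_{a_0}^\infty\Big(\psi(a,\gamma)-\frac3g\Big)a^{-\omega-1}da=a_0^{-\omega}\Big(\Psi(\gamma/a_0)-\frac{3}{\omega g}\Big)\ge0.$$
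For $a\ge\kappa$ we have $\psi(a,\gamma)\le\ln(1+\kappa/g)+\ln(a/\kappa)$. Therefore
$$\int_{a_0}^\kappa\varphi(a,\gamma)a^{-\omega-1}da\ge-\frac{\kappa^{-\omega}}{\omega}\Big(\ln\Big(1+\frac\kappa g\Big)+\frac1\omega\Big). \tag{2.9}$$

The second part of $w$ cancels the logarithm in (2.9). Indeed, the mean of $\ln|g-ta|$ over $a\in[\kappa/2,\kappa]$ is always at least $\ln(t\kappa/(4e))$. If $g\ge2\kappa$, it is also at least $\ln((g+\kappa)/3)$. So for every $g$ it is at least $\ln(t(g+\kappa)/(12e))$. With (2.8) and $g+1\le2g$, this gives
$$\frac2\kappa\int_{\kappa/2}^\kappa\varphi(a,\gamma)\,da\ge\ln\Big(1+\frac\kappa g\Big)-\ln\frac{48e}{\delta t}.$$
Multiplying by $\kappa^{-\omega}/\omega$ and adding (2.9) proves (2.7).

The left side of (2.6) is at most $2\ln M(\Gamma)$. Summing (2.7) over the parameters, we obtain $\ln M(\Gamma)\ge-c_1a_0^\omega N\kappa^{-\omega}$. Thus (a) holds with $c=2c_1a_0^\omega$.

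For (b), write $\Gamma=(\alpha,\beta)$. We may assume $M(\Gamma)<1$. If $\alpha$ is finite, then $|\mu_\Gamma(\kappa,1,\delta\kappa)|<1$ and (2.5) give
$$|\alpha+1|>\tfrac\delta2|\alpha-t\kappa|\ge\tfrac\delta2\big(t\kappa-|\alpha+1|\big).$$
Hence $|\alpha+1|>\delta t\kappa/3$. In the same way $|\beta+1|>\delta t\kappa/3$. Consequently
$$M(\Gamma)\ge|\mu_\Gamma(1,1,\delta)|=\Big|1-\frac{2-\delta}{\alpha+1}\Big|\,\Big|1-\frac{2-\delta}{\beta+1}\Big|>1-\frac{12}{\delta t\kappa}.\qquad\square$$

Our examples are built from the scalar equation with
$$A=D=a,\qquad B=C=b:=a\sqrt{s(2-s)},\qquad 0<s<\delta. \tag{2.10}$$
Here $b<a$ and $SC=CS=a-\sqrt{a^2-b^2}=sa$. For $1\le a\le\kappa$, this gives an irreducible member of $\mathcal K(\kappa,\delta)$.

In a direct sum of scalar equations, the iterates from $X_0=0$ stay diagonal and never excite the off-diagonal modes. The next lemma shows that the slow convergence does occur from $X_0=0$ once the blocks are weakly connected.

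**Lemma 2.4.** *Let $0<\theta<1$, and let $\Gamma$ be a cycle of length $N$ with $M(\Gamma)>\theta$. Then there is an irreducible $K\in\mathcal K(\kappa,\delta)$ of order two or three such that the NALI iterates from $X_0=0$ satisfy*
$$\limsup_{k\to\infty}\|X_{kN}-S\|^{1/k}\ge\theta. \tag{2.11}$$

*Proof.* Suppose first that $|\mu_\Gamma(a,1,\delta a)|>\theta$ for some $a\in[1,\kappa]$. The parameters have positive real part, so $|\mu_\Gamma(a,a,0)|<1$. By continuity and connectedness, the set
$$\big\{(a,d,s)\in(1,\kappa)^2\times(0,\delta):\ \theta<|\mu_\Gamma(a,d,sa)|<1\big\}$$
is open and nonempty. Take a point $(a,d_0,s)$ in it, and put $\sigma=sa$. With $b$ as in (2.10) and a small $\tau>0$, consider
$$A=a,\qquad D=\operatorname{diag}(a,d),\qquad B=C^T=(b,\ \tau). \tag{2.12}$$

Write $X=(\xi/b,\ \tau y)$. A half-step of (1.5) becomes
$$\xi\mapsto\xi+\frac{(\xi+\tau^2y-2a)\xi+s(2-s)a^2}{h'},\qquad y\mapsto y+\frac{(\xi+\tau^2y-a-d)y+1}{h}, \tag{2.13}$$
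where $(h',h)$ is $(\alpha_j+a,\alpha_j+d)$ or $(\beta_j+a,\beta_j+a)$. These formulas also make sense for $\tau=0$, which we assume in Steps 1 and 2. Let $(\xi_k,y_k)$ be the point reached from $(0,0)$ after $k$ cycles.

*Step 1: choice of $a$.* Put $e=1-(a+d-\sigma)y$. A half-step sends $e$ to
$$\Big(1-\frac{a+d-\xi}{h}\Big)e-\frac{\xi-\sigma}{h}.$$
Thus $e_0=1$ and
$$P(d)\,e_{k+1}=G_k(d)\,e_k+Q_k(d),\qquad P(d)=\prod_j(\alpha_j+d),$$
where $G_k$ and $Q_k$ are polynomials in $d$ of bounded degree. Their coefficients are polynomials in the values taken by $\xi$ during the cycle. If all these values equal $\sigma$, then $Q_k=0$ and $G_k$ equals
$$G(d):=P(d)\,\mu_\Gamma(a,d,\sigma).$$

For fixed $s$, the countably many numbers
$$(G_0+Q_0)(-\alpha_i),\qquad G_k(-\alpha_i),\qquad\xi_k-\sigma\qquad(0\le i<N,\ k\ge1) \tag{2.14}$$
are rational functions of $a$. None vanishes identically. Indeed, at $a=0$ we have $\xi\equiv\sigma=0$, so the first two equal $\prod_j\alpha_j(\beta_j+\alpha_i)/\beta_j\ne0$. The third is $-sa+O(a^2)$ as $a\to0$. After moving $a$ slightly, we may assume that all the numbers (2.14) are nonzero.

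The sequence $\xi_k/b$ consists of NALI iterates for (2.10). If $\limsup|\xi_k-\sigma|^{1/k}\ge\theta$, the lemma holds with that equation. We therefore assume $\xi_k-\sigma=O(r^k)$ for some $r<\theta$. The same estimate holds at the intermediate half-steps, so the coefficients of $G_k-G$ and $Q_k$ are $O(r^k)$.

*Step 2: choice of $d$.* Let $\Omega$ be the component of $\{d\in\mathbb C:|G(d)|>\theta|P(d)|\}$ containing $d_0$. Both $G$ and $P$ have degree $N$. The zeros of $G$ lie in the right half-plane and those of $P$ in the left half-plane. So $G/P$ is nonconstant and analytic at infinity. By the maximum principle on the Riemann sphere, $\Omega$ contains a pole $-\alpha_i$ of $G/P$.

The functions $z_k=e_k(P/G)^k$ satisfy $z_0=1$ and
$$z_{k+1}=\frac{G_k}{G}\,z_k+\frac{Q_k}{G}\Big(\frac PG\Big)^k.$$
Locally uniformly on $\Omega$, the coefficient of $z_k$ is $1+O(r^k)$ and the last term is $O((r/\theta)^k)$. Hence $z_k$ converges to a function $z$ analytic on $\Omega$. Since $P(-\alpha_i)=0$,
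$$z(-\alpha_i)=\frac{(G_0+Q_0)(-\alpha_i)}{G(-\alpha_i)}\prod_{k\ge1}\frac{G_k(-\alpha_i)}{G(-\alpha_i)}.$$
The product converges absolutely and has no zero factor, so $z\not\equiv0$.

Choose a real $d\in(1,\kappa)$ near $d_0$ such that $z(d)\ne0$ and $\mu:=\mu_\Gamma(a,d,\sigma)$ satisfies $\theta<|\mu|<1$. Then $e_k\sim z(d)\mu^k$.

*Step 3: choice of $\tau$.* At $\tau=0$, the Jacobian of the cycle map at the fixed point $(\sigma,1/(a+d-\sigma))$ is triangular. One eigenvalue is $\mu$. Since $\xi_k\ne\sigma$, the other is
$$\lambda=\lim_{k\to\infty}\frac{\xi_{k+1}-\sigma}{\xi_k-\sigma},$$
so $|\lambda|\le r$. Take affine coordinates $(u,v)$ centred at the fixed point, with $u=\xi-\sigma$, in which the Jacobian is $\operatorname{diag}(\lambda,\mu)$. By Step 2, $v_k\to0$, $v_k\ne0$ for large $k$, and $u_k/v_k\to0$.

For small $\tau>0$, the matrix $K$ of (2.12) is an irreducible positive definite Z-matrix. It lies in $\mathcal K(\kappa,\delta)$, because both norms in (1.6) tend to $s<\delta$ as $\tau\to0$. Its minimal solution $S=(S_1,S_2)$ gives the fixed point $(bS_1,1/(a+d-SC))$ of (2.13), which tends to the fixed point for $\tau=0$. We translate the coordinates $(u,v)$ so that they are centred at this point.

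Fix $\varepsilon>0$ with $|\lambda|+\varepsilon<\theta<|\mu|-\varepsilon$ and $|\mu|+\varepsilon<1$. The Jacobian is jointly continuous in $(u,v,\tau)$. Hence there is $\eta>0$ such that, for $\tau\le\eta$ and $|u|\le|v|\le\eta$, the image $(u',v')$ under one cycle satisfies
$$|u'-\lambda u|\le\varepsilon|v|,\qquad|v'-\mu v|\le\varepsilon|v|.$$
It follows that $|u'|\le\theta|v|\le|v'|\le|v|$, so this region is invariant.

For $\tau=0$ there is $k_0$ with $|u_{k_0}|<|v_{k_0}|<\eta$. By continuity this remains true for small $\tau>0$. Then $|v_k|\ge\theta^{k-k_0}|v_{k_0}|$ for $k\ge k_0$. Since $(u,v)$ is an invertible linear function of $X-S$, (2.11) follows.

If instead $|\mu_\Gamma(1,a,\delta a)|>\theta$ for some $a$, take $D=a$, $A=\operatorname{diag}(a,d)$ and $C=B^T=(b,\tau)$. This gives (2.13) with the roles of $\alpha_j$ and $\beta_j$ exchanged. The argument did not use the order of the half-steps, so it applies again. □

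We can now prove the main result.

**Theorem 2.1.** *Let $0<\delta<1$, and let $\omega$ be given by (1.7). There are $c,\kappa_0>0$, depending only on $\delta$, such that the following hold for all $\kappa\ge\kappa_0$ and $N\ge1$, with*
$$\theta=\exp(-cN\kappa^{-\omega}).$$

*(a) There is an irreducible $K\in\mathcal K(\kappa,\delta)$ such that every cycle $\Gamma$ of length $N$ satisfies $\rho(K,\Gamma)>\theta$, and hence $\mathrm{IT}(K,\Gamma)>\kappa^\omega/c$. There is also a reducible matrix in $\mathcal K_c(\kappa,\delta)$ with this property.*

*(b) For every cycle of length $N$ there is an irreducible $K\in\mathcal K(\kappa,\delta)$ of order at most three for which the NALI iterates from $X_0=0$ satisfy (2.11).*

*For $N=1$, the bound on $\rho(K,\Gamma)$ in (a) and statement (b) also hold with $\theta=1-12/(\delta(1-\delta)\kappa)$.*

*Proof.* For either value of $\theta$, part (b) follows from Lemmas 2.3 and 2.4.

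We prove (a). By Lemma 2.3 and continuity, each $\Gamma\in\overline\Pi^{2N}$ admits $a\in[1,\kappa]$ and $s\in(0,\delta)$ with
$$\max\{|\mu_\Gamma(a,1,sa)|,\ |\mu_\Gamma(1,a,sa)|\}>\theta.$$
This condition is open in $\Gamma$. By compactness, finitely many pairs $(a_i,s_i)$, $1\le i\le l$, serve for all $\Gamma$. Define $K_0$ by
$$A=D=\operatorname{diag}(1,a_1,\dots,a_l),\qquad B=C=\operatorname{diag}(0,b_1,\dots,b_l),$$
with $b_i$ as in (2.10). Then $SC=CS=\operatorname{diag}(0,s_1a_1,\dots,s_la_l)$. Thus $K_0\in\mathcal K_c(\kappa,\delta)$, with strict inequalities in (1.6). By Lemma 2.1, $\rho(K_0,\Gamma)>\theta$ on all of $\overline\Pi^{2N}$, where a half-step with an infinite parameter is the identity.

Now add $\tau>0$ to every entry of $B$ and $C$. For small $\tau$, the resulting $K$ is irreducible and belongs to $\mathcal K(\kappa,\delta)$. By (2.2), $\rho(K,\Gamma)$ is jointly continuous in $\tau$ and $\Gamma\in\overline\Pi^{2N}$. So, for small $\tau$, it still exceeds $\theta$ for all $\Gamma$. □

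In (a) the parameters may be chosen with full knowledge of $K$, but $K$ and its order depend on $N$. In (b) the order is bounded, but $K$ depends on the cycle.

## 3 Upper bounds and comparison with the ALI method

We first show that the exponent $\omega$ is exact on the commutative subclass. Put $p=1/\omega>2$ and
$$f(x)=\prod_{j=1}^\infty\Big(1+\frac{x}{j^p}\Big),\qquad H(x)=\begin{cases}x^\omega,&x\ge0,\\|x|^\omega\cos\pi\omega,&x<0.\end{cases}$$
The asymptotic behaviour of $f$ is classical [11]. We include a proof of the estimate that we need.

**Lemma 3.1.** *Uniformly for real $x$,*
$$\ln|f(x)|\le\frac{\pi}{\sin\pi\omega}H(x)-\frac12\ln(1+|x|)+O(1).$$
*For $x\ge0$ this holds with equality.*

*Proof.* We may assume $|x|\ge2$. Let $h(y)=\ln|1+xy^{-p}|$. By (2.3), $\int_0^\infty h=\pi H(x)/\sin\pi\omega$. Moreover,
$$\ln|f(x)|=\int_0^\infty h+\Big(\frac{h(1)}2-\int_0^1h\Big)+\sum_{j\ge1}\Big(\frac{h(j)+h(j+1)}2-\int_j^{j+1}h\Big).$$
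The middle term is $-\frac12\ln|x|+O(1)$. It remains to bound the last sum.

Write $h(y)=g(y)-p\ln y$ with $g(y)=\ln|y^p+x|$. The part $-p\ln y$ contributes $O(1)$, and
$$g''(y)=\frac{py^{p-2}\big((p-1)x-y^p\big)}{(y^p+x)^2}.$$
If $x>0$, then $|g''(y)|\le p^2/y^2$, so $g$ also contributes $O(1)$.

If $x<0$, then $g$ is concave on every interval $[j,j+1]$ not containing $y_0=|x|^\omega$. Its contribution from these intervals is nonpositive. On the at most two other intervals,
$$g(y)=\ln|y-y_0|+\ln(py_0^{p-1})+O(1).$$
Here $\ln|y-y_0|$ is nonpositive at the endpoints and has integral at least $-1-\ln2$. So these contributions are bounded above. □

**Lemma 3.2.** *Let $a\ge d>0$ and $0\le\sigma\le\delta(a+d)$. Then*
$$H(\sigma-a)+H(\sigma-d)\le a^\omega+\eta\,d^\omega,\qquad\eta=\max\{\cos\pi\omega,\ \delta^\omega\}<1.$$

*Proof.* We have $\sigma-d\le\delta a$ and $\sigma-a\le\delta d$. If $\sigma\le d$, the left side is at most $(a^\omega+d^\omega)\cos\pi\omega$. If $\sigma\ge a$, it is at most $\delta^\omega(a^\omega+d^\omega)$.

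If $d<\sigma<a$, put $s=(\sigma-d)/a\in(0,\delta]$. Then $a-\sigma\le(1-s)a$, so the left side is at most $a^\omega\chi(s)$, where $\chi(s)=s^\omega+(1-s)^\omega\cos\pi\omega$. The function $\chi$ is concave and $\chi(\delta)=\chi(1)=1$. Hence $\chi(s)\le1$ for $s\le\delta$. □

**Theorem 3.1.** *There is $\Lambda\ge1$, depending only on $\delta$, with the following property. Put $J=\lceil(4\Lambda\kappa)^\omega\rceil$, and let $\Gamma$ be the cycle of length $5J$ given by*
$$\alpha_{j-1}=\beta_{j-1}=\min\{j,J\}^{1/\omega}/\Lambda,\qquad1\le j\le5J.$$
*Then $\rho(K,\Gamma)\le1/2$ for all $K\in\mathcal K_c(\kappa,\delta)$. Consequently, for fixed $\delta$ and $\kappa\to\infty$,*
$$\inf_\Gamma\ \sup_{K\in\mathcal K_c(\kappa,\delta)}\mathrm{IT}(K,\Gamma)=\Theta\big(\kappa^{\omega(\delta)}\big).$$

*Proof.* By Lemma 2.1 it suffices to show $|\mu_\Gamma(a,d,\sigma)|\le1/2$ for $a,d\in[1,\kappa]$ and $0\le\sigma\le\delta(a+d)$. By symmetry we may assume $a\ge d$. Put $\ell=a+d-\sigma$, $\gamma_j=j^p/\Lambda$ and
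$$F(\gamma)=\Big(1-\frac{\ell}{\gamma+a}\Big)\Big(1-\frac\ell{\gamma+d}\Big).$$
With $(a',d',\sigma')=\Lambda(a,d,\sigma)$, we have
$$\prod_{j\ge1}F(\gamma_j)=\frac{f(\sigma'-a')f(\sigma'-d')}{f(a')f(d')}.$$
Also
$$(1+|\sigma'-a'|)(1+|\sigma'-d'|)\ge1+a'-d'\ge\frac{1+a'}{1+d'}.$$
Lemmas 3.1 and 3.2 therefore give
$$\ln\Big|\prod_{j\ge1}F(\gamma_j)\Big|\le-\frac{\pi(1-\eta)}{\sin\pi\omega}(d')^\omega+\ln(1+d')+O(1).$$
Since $d'\ge\Lambda$, the right side is at most $-\ln2$ once $\Lambda$ is large enough.

It remains to replace the infinite tail. For $\gamma\ge4\kappa$ we have $0<\ell/\gamma\le1/2$, and so $e^{-4\ell/\gamma}\le F(\gamma)\le e^{-\ell/\gamma}$. Furthermore $\gamma_J\ge4\kappa$, and $\sum_{j>J}1/\gamma_j\le J/\gamma_J$ because $p>2$. Hence
$$F(\gamma_J)^{4J}\le e^{-4J\ell/\gamma_J}\le\prod_{j>J}F(\gamma_j).$$
Thus $|\mu_\Gamma(a,d,\sigma)|\le|\prod_{j\ge1}F(\gamma_j)|\le1/2$. The matching lower bound is Theorem 2.1(a). □

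For a single pair of parameters, Theorem 2.1 gives a lower bound of order $\kappa$. The parameters recommended in [7], namely $\alpha=\max a_{ii}$ and $\beta=\max d_{jj}$, attain this order on the whole class.

**Proposition 3.1.** *If $K\in\mathcal K(\kappa,\delta)$, $\max a_{ii}\le\alpha\le\kappa$ and $\max d_{jj}\le\beta\le\kappa$, then $\rho(K,(\alpha,\beta))\le(1-t/\kappa)^2$.*

*Proof.* The maps (2.2) can be written as
$$E\mapsto\big((\alpha I-A+SC)E+ECS\big)(\alpha I+D)^{-1},\qquad E\mapsto(\beta I+A)^{-1}\big(E(\beta I-D+CS)+SCE\big).$$
So they preserve nonnegativity.

By (1.6), the eigenvalues of $A-SC$ and $D-CS$ have real parts in $[t,2\kappa]$. For $0<\lambda<t$, Lemma 1.1 gives $u,v>0$ with $(A-SC)u\ge\lambda u$ and $v^T(D-CS)\ge\lambda v^T$. Thus $E=uv^T>0$ satisfies $\mathcal L(E)\ge2\lambda E$.

The Neumann series shows that $(\alpha I+D)^{-1}$ and $(\beta I+A)^{-1}$ are at least $I/(\alpha+\beta)\ge I/(2\kappa)$. Hence each map (2.2) sends $E$ to a matrix at most $(1-\lambda/\kappa)E$. The spectral radius of their product is therefore at most $(1-\lambda/\kappa)^2$. Let $\lambda\to t$. □

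For comparison, we record what the standard ADI analysis [16, 17] gives for two neighbouring methods. One is ALI. The other is the *frozen method*, obtained from (1.5) by replacing $XCX$ in every residual by $YCY$, where $Y$ is the iterate at the start of the current cycle. It has the same coefficient matrices as NALI, and is an inexact form of the Sylvester fixed-point iteration of [8, 9]. We define IT for these methods in the same way.

**Proposition 3.2.** *On $\mathcal K(\kappa,\delta)$, both ALI and the frozen method have $\mathrm{IT}=O(1+\ln\kappa)$ for a cycle of positive parameters depending only on $\kappa$ and $\delta$. They have $\mathrm{IT}=O(\sqrt\kappa)$ for such a cycle in which all parameters are equal.*

*Proof.* Take $\alpha_j=\beta_j=\gamma_j$ and put $r(x)=\prod_j(\gamma_j-x)/(\gamma_j+x)$. We have $|r|\le1/3$ on $[t,2\kappa]$ for either of two lists: the numbers $2^jt$ with $0\le j\le\log_2(2\kappa/t)$, or $\lceil\sqrt{2\kappa/t}\rceil$ copies of $\sqrt{2t\kappa}$.

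For ALI, the derivative of the cycle map is $E\mapsto r(A-SC)\,E\,r(D-CS)$. Since $K$ is positive definite, $\operatorname{diag}(I,-I)K$ is similar to a symmetric matrix. By (1.3) and (1.6), the eigenvalues of $A-SC$ and $D-CS$ are real and lie in $[t,2\kappa]$. So the spectral radius is at most $1/9$.

For the frozen method, repeat the list $q$ times within one cycle. Let $\mathcal L_0(E)=AE+ED$. The derivative of the cycle map is $\mathcal T+(I-\mathcal T)\mathcal W$, where
$$\mathcal T(E)=r(A)^qE\,r(D)^q,\qquad\mathcal W(E)=\mathcal L_0^{-1}(SCE+ECS).$$
Use the inner product $\operatorname{tr}(F^T\mathcal L_0(E))$, in which $\|\mathcal T\|\le9^{-q}$. By (1.6),
$$|\operatorname{tr}F^T(SCE+ECS)|\le\delta\big(\|A^{1/2}E\|_F\|A^{1/2}F\|_F+\|ED^{1/2}\|_F\|FD^{1/2}\|_F\big).$$
The Cauchy–Schwarz inequality gives $\|\mathcal W\|\le\delta$. Hence the derivative has norm at most $\delta+2\cdot9^{-q}$. This is at most $(1+\delta)/2$ for a $q$ depending only on $\delta$. □

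The bounds are collected in Table 1.

**Table 1: Worst-case IT on $\mathcal K(\kappa,\delta)$ with the best parameters, for fixed $\delta$.**

| Method | One pair of parameters | Arbitrary cycles |
|---|---|---|
| NALI | $\Theta(\kappa)$ | $\Omega(\kappa^{\omega})$; $\Theta(\kappa^\omega)$ on $\mathcal K_c(\kappa,\delta)$ |
| ALI | $O(\sqrt\kappa)$ | $O(\ln\kappa)$ |
| Frozen | $O(\sqrt\kappa)$ | $O(\ln\kappa)$ |

By (1.7), $\omega\to1/2$ as $\delta\to1$. As $\delta\to0$, we have $\omega\to0$ and $\delta^\omega\sim\pi^2\omega^2/2$, which gives
$$\omega(\delta)\sim\frac{2\ln\ln(1/\delta)}{\ln(1/\delta)}.$$
This decay is very slow, as Table 2 shows. The constants in our bounds depend on $\delta$, so the table describes only the growth in $\kappa$.

**Table 2: The root of (1.7), rounded to three decimals.**

| $\delta$ | $10^{-6}$ | $10^{-3}$ | $10^{-2}$ | $0.1$ | $0.5$ | $0.9$ |
|---|---|---|---|---|---|---|
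| $\omega(\delta)$ | 0.155 | 0.217 | 0.256 | 0.319 | 0.397 | 0.457 |

## 4 Concluding remarks

On symmetric MAREs with a fixed coupling bound $\delta$, no single pair of parameters with positive real part improves the worst-case order achieved by the choice of Guan and Lu. No cycle of such parameters brings the order below $\kappa^{\omega(\delta)}$, and this exponent is exact on the commutative subclass. ALI needs only logarithmically many steps per digit on the same equations. So does the frozen method, which shows that the loss comes from refreshing the explicit quadratic term within a cycle, and can be avoided with the same coefficient matrices.

All these results concern asymptotic convergence rates. We do not claim that the cycles of Theorem 3.1 and Proposition 3.2 converge from $X_0=0$. Without commutativity, our bounds place the optimal exponent for NALI between $\omega(\delta)$ and $1$, and its exact value remains open.
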